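# LIPSCHITZ SOLUTION BRANCHES OF CONVEX-VALUED NONLINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the set-valued complementarity problem of Huang and Cho in $\mathbb R^n$, under the hypotheses of their existence theorem and with convex values for the two perturbing mappings. Normalize the monotonicity constant to $1$ and fix a bound $\theta\in(0,1)$ for the Lipschitz constant of the perturbation. For large $n$, we construct problems in which every choice of a solution, as a function of an additive shift of the data, has Lipschitz constant at least $e^{cn}$. This is optimal up to a logarithm in the exponent: a choice with constant at most $e^{Cn\log n}$ always exists. Here $c,C>0$ depend only on $\theta$.

**Keywords and phrases.** Complementarity problem, $H$-Lipschitz continuous mapping, set-valued contraction, Lipschitz selection, lower bound.

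2020 Mathematics Subject Classification. 90C33, 47H04, 54C65, 90C31.

**1. Introduction.** Fixed point methods for nonlinear complementarity problems were developed by Noor [12] for single-valued mappings and by Chang and Huang [3] for a set-valued perturbation. Huang and Cho [6] allowed the perturbation to be a composition $g\circ Q\circ G$ with $G$ and $Q$ set-valued. Using Nadler's iteration [11], they obtained a solution whenever the Lipschitz bound of the perturbation is smaller than the monotonicity constant of the leading term.

For single-valued data more is true. The solution is a Lipschitz function of an additive shift, with a constant independent of the dimension (compare Dafermos [4]). For set-valued data, Lim's lemma [10] gives the same constant for the solution *set*. It is natural to ask whether the theorem of [6] can be improved to give one solution that depends on the shift in this way.

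For convex-valued contractions, Rybiński [14] obtained continuous choices of fixed points. A single convex-valued mapping in $\mathbb R^n$ has a Lipschitz selection at the cost of a factor $\sqrt n$, and this order is optimal for general metric parameter spaces [13]; see [5, 16] for further selection theory. These Lipschitz results do not apply to solution sets, which need not be convex. The complexity of finding one fixed point is a different question, studied in [17].

In this paper, we show that the cost for solution sets is exponential, even when $G$ and $Q$ have convex values and the perturbation is any fixed small fraction of the leading term. The lower bound $e^{cn}$ (Theorem 5.3) needs only three parameters. It comes from feeding the value of one convex-valued mapping into the next, as in [6], many times over. We also prove the upper bound $e^{Cn\log n}$ for convex values (Theorem 4.2). We know of no earlier superpolynomial lower bound for this question.

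**2. Preliminaries.** All spaces are Euclidean unless stated otherwise. We write $B$ for the closed unit ball, $B(a,r)=a+rB$, and $B_V=B\cap V$ for a subspace $V$ with orthogonal projector $P_V$. Let $\mathcal K(\mathbb R^n)$ be the family of nonempty compact convex sets, $H$ the Hausdorff metric, and

$$d_k(K)=\min_{W}\max_{x\in K}\operatorname{dist}(x,W), \tag{2.1}$$

where $W$ runs over the affine subspaces of dimension $k$. The function $d_k$ is monotone under inclusion and $1$-Lipschitz for $H$.

Let $f,g:\mathbb R^n\to\mathbb R^n$, and let $F,G,Q$ be set-valued mappings of $\mathbb R^n$ with nonempty compact values. For $q\in\mathbb R^n$, we consider the following problem.

Find $u\in\mathbb R^n$, $x\in F(u)$, $y\in G(u)$, and $z\in Q(y)$ such that

$$u\ge0,\qquad f(x)+g(z)+q\ge0,\qquad (u,f(x)+g(z)+q)=0. \tag{2.2}$$

As in [6, Theorem 4.1], $f,g$ have Lipschitz constants $\delta,\xi>0$, the mappings $F,G,Q$ have $H$-Lipschitz constants $\beta,\eta,\nu>0$, and

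$$(f(x)-f(x'),u-u')\ge\alpha\|u-u'\|^2\quad\text{for } x\in F(u),\ x'\in F(u'). \tag{2.3}$$

For $0<\theta<1$, we call the data *$\theta$-admissible* if, in addition, $\xi\nu\eta\le\theta\alpha$ and $G,Q$ have convex values. A *branch* is a mapping $q\mapsto u(q)$ such that $u(q)$ solves (2.2) for some $x,y,z$. Put

$$\Lambda(n,\theta)=\sup_{\theta\text{-admissible data}}\ \ \inf_{\text{branches on }\mathbb R^n}\ \alpha\operatorname{Lip}(u). \tag{2.4}$$

The composition $f\circ F$ is single-valued, by a known argument [8]. Indeed, let $x,x'\in F(u)$ and $h=f(x')-f(x)$, and choose $x_t\in F(u+th)$ with $x_t\to x$ as $t\downarrow0$. Then $0\le(f(x_t)-f(x'),h)\to-\|h\|^2$.

Thus $f\circ F$ is Lipschitz and strongly monotone. The complementarity problem for $f\circ F+b$ therefore has a unique solution $R(b)$, and $R$ is $1/\alpha$-Lipschitz. Problem (2.2) is equivalent to

$$u=R(q+g(z)),\qquad y\in G(u),\qquad z\in Q(y). \tag{2.5}$$

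By [10], the set of solutions $u$ is $H$-Lipschitz in $q$ with constant $1/(\alpha(1-\theta))$.

We use Kirszbraun's theorem: a Lipschitz mapping from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant [2, Chapter 1].

**LEMMA 2.1.** *Let $X$ be a subset of a Euclidean space, $e:X\to[0,\infty)$, $L>0$, and $0<\gamma\le1$. Suppose that a mapping $\psi_0$ from $X$ to a Euclidean space satisfies*

$$\|\psi_0(x)-\psi_0(y)\|\le L\|x-y\|+e(x)+e(y).$$

*Then there is a $\sqrt{1+\gamma}\,L$-Lipschitz mapping $\psi$ with $\|\psi-\psi_0\|\le2e/\sqrt\gamma$ on $X$.*

**PROOF.** Let $(\iota_x)$ be the standard basis of $\ell_2(X)$ and put $\tilde x=(x,\sqrt{2/\gamma}\,e(x)L^{-1}\iota_x)$. Since $(a+b+c)^2\le(1+\gamma)(a^2+2(b^2+c^2)/\gamma)$, the mapping $\tilde x\mapsto\psi_0(x)$ is $\sqrt{1+\gamma}\,L$-Lipschitz. Extend it and evaluate the extension at $(x,0)$. $\square$

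**LEMMA 2.2.** *Let $K,K'\in\mathcal K(\mathbb R^N)$.*

(a) *If $\operatorname{dist}(x,K)\le r/2$ and $\operatorname{dist}(x',K')\le r'/2$, then*
$$H(K\cap B(x,r),K'\cap B(x',r'))\le4\big(H(K,K')+\|x-x'\|+|r-r'|\big).$$

(b) *On convex bodies whose diameter is at most $M$ times their inradius, the centroid is $O(NM)$-Lipschitz. If $c$ is the centroid of a body $K$, then $c+(K-K)/(N+1)\subset K$.*

(c) *For $1\le k\le N$, there is a $k$-dimensional subspace $V$ with $N^{-1/2}d_{k-1}(K)B_V\subset K-K$.*

**PROOF.** (a) Let $\Delta>0$ be the sum in parentheses. A point of $K\cap B(x,r)$ is within $\Delta$ of some $z\in K'\cap B(x',r'+\Delta)$. Move $z$ toward a point of $K'\cap B(x',r'/2)$ by the fraction $\Delta/(\Delta+r'/2)$. It moves by at most $3\Delta$ and ends in $B(x',r')$.

(b) Put $h=H(K,K')$ and $D=\operatorname{diam}K$. If $h\ge D/(10NM)$, the trivial bound $D+h$ suffices. Otherwise, $K+hB$ lies in a dilate of $K$ of ratio $1+Mh/D$, so $K'\setminus K$ has relative volume $O(NMh/D)$. The same holds with $K,K'$ exchanged, which gives the first claim. The second follows from Minkowski's inclusion $c-(K-c)/N\subset K$ [15] and convexity.

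(c) By John's theorem [15], there is a centered, possibly degenerate, ellipsoid $\mathcal E$ with $\mathcal E\subset K-K\subset\sqrt N\mathcal E$. Its $k$th largest semiaxis is at least $N^{-1/2}d_{k-1}(K)$. $\square$

**LEMMA 2.3.** *Let $K\in\mathcal K(\mathbb R^N)$, $1\le\dim V=k<N$, $P=P_V$, $r>0$, and $0<\sigma\le1/100$. Suppose that $a+rB_V\subset K+\sigma rB$.*

(a) *For $z\in K\cap B(a,3\sigma r)$, there is $z'\in K$ with $P(z'-a)=0$ and $\|(I-P)(z'-z)\|\le8\sigma\|P(z-a)\|$.*

(b) *For $x\in K\cap B(a,\sigma r)$, there is $h\perp V$ with $x+h\in K$ and $\|h\|=d_k(K\cap B(a,2r))/(16\sqrt N)$.*

(c) *If $x\in K\cap B(a,\sigma r)$, $x+h\in K$, $h\perp V$, and $\|h\|\le r$, then $d_k(K\cap B(x,2\|h\|))\ge\|h\|/4$.*

**PROOF.** Take $a=0$ and let $K_0=\{z\in K:\|(I-P)z\|\le\sigma r\}$. Then $rB_V\subset PK_0+\sigma rB_V$. Comparing support functions gives $\frac r2B_V\subset PK_0$.

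(a) We may assume $Pz\ne0$. Choose $z_0\in K_0$ with $Pz_0=-\frac r2Pz/\|Pz\|$, and let $z'\in[z,z_0]$ satisfy $Pz'=0$. The weight of $z_0$ is at most $2\|Pz\|/r$, and $\|(I-P)(z_0-z)\|\le4\sigma r$.

(b) Put $e=d_k(K\cap2rB)$. By Lemma 2.2(c), there are $z,z'\in K\cap2rB$ with $z-z'\perp V$ and $\|z-z'\|=e/\sqrt N$. Choose $z_0\in K_0$ with $P(7z_0+z)=8Px$. The points $(7z_0+z)/8$ and $(7z_0+z')/8$ lie in $K\cap(x+V^\perp)$, and one of them is at distance at least $e/(16\sqrt N)$ from $x$. Now use convexity.

(c) Let $l=\|h\|>0$. By convexity, every point of $x+lB_V$ is within $2\sigma l$ of $K\cap B(x,2l)$. Given a $k$-dimensional subspace, choose a unit vector in $V+\mathbb Rh$ orthogonal to it. In this direction, $K\cap B(x,2l)$ has width at least $l/\sqrt2-2\sigma l\ge l/2$. $\square$

**3. Algorithms.** Let $Z$ be a subset of a Euclidean space and $L>0$. We call $T:Z\times\mathbb R^N\to\mathcal K(\mathbb R^N)$ an *$(L,\theta)$-family* if

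$$H(T(p,v),T(p',v'))\le L\|p-p'\|+\theta\|v-v'\|. \tag{3.1}$$

The *residual* of $w:Z\to\mathbb R^N$ is the function $\operatorname{res}w(p)=\operatorname{dist}(w(p),T(p,w(p)))$. We often omit the argument $p$. In Sections 3 and 4, $C$ denotes constants depending only on $\theta$. We use freely that the projection onto a ball is Lipschitz in the point, the center, and the radius.

We first run Nadler's iteration for all parameters at once. Let $y,y'$ be the nearest points of convex sets $K,K'$ to $x,x'$, at distances $d,d'$, and let $h=H(K,K')$. Adding $(x-y,y'-y)\le dh$ and $(x'-y',y-y')\le d'h$ gives, for every $\gamma>0$,

$$\|y-y'\|\le\|x-x'\|+\sqrt{h(d+d')}\le\|x-x'\|+\frac h{4\gamma}+\gamma(d+d'). \tag{3.2}$$

**ALGORITHM 3.1.** Let $T$ be an $(L,\theta)$-family and $\gamma=(1-\theta)/8$. Given an $L_j$-Lipschitz mapping $w_j$, where $L_j\ge L$, let $y_j(p)$ be the nearest point of $T(p,w_j(p))$ to $w_j(p)$. By (3.2) and Lemma 2.1, choose a $CL_j$-Lipschitz mapping $w_{j+1}$ with

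$$\|w_{j+1}-y_j\|\le2\gamma\operatorname{res}w_j. \tag{3.3}$$

**LEMMA 3.2.** *Let $T$ be an $(L,\theta)$-family, let $w_0$ be $L$-Lipschitz, and let $0<\varepsilon\le1/2$. There is an $\varepsilon^{-C}L$-Lipschitz mapping $w$ with $\operatorname{res}w\le\varepsilon\operatorname{res}w_0$ and $\|w-w_0\|\le C\operatorname{res}w_0$.*

**PROOF.** In Algorithm 3.1, $\|w_{j+1}-w_j\|\le(1+2\gamma)\operatorname{res}w_j$. Hence
$$\operatorname{res}w_{j+1}\le(2\gamma+\theta(1+2\gamma))\operatorname{res}w_j\le\tfrac{1+\theta}2\operatorname{res}w_j.$$
Stop after $C\log(1/\varepsilon)$ steps. $\square$

The Lipschitz bounds diverge along the iteration. The next lemma supplies a starting point from which few steps are needed.

**LEMMA 3.3.** *Let $T$ be an $(L,\theta)$-family and $0<\varepsilon\le1/2$. There is an $\varepsilon^{-C}L$-Lipschitz mapping $w$ with*

$$\operatorname{res}w\le\varepsilon\operatorname{diam}T(p,w). \tag{3.4}$$

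*If $a,b$ are $L$-Lipschitz and $\operatorname{res}a\le b$, we may also require $\|w-a\|\le Cb$.*

**PROOF.** Choose any $\psi_0(p,v)\in T(p,v)$ and put $e=\operatorname{diam}T$. With $\theta_1=(1+\theta)/2$, the right side of (3.1) is at most $\theta_1\|(CL(p-p'),v-v')\|$. Lemma 2.1, with small $\gamma$, gives a mapping $\psi$ with $\|\psi-\psi_0\|\le Ce$. It is $CL$-Lipschitz in $p$ and a contraction in $v$, with a factor depending only on $\theta$.

Its fixed point $v_*(p)$ is $CL$-Lipschitz. Put $D=e(p,v_*)$. Then $\operatorname{res}v_*\le CD$ and, for every $v$,

$$D\le e(p,v)+2\|v-v_*\|\le e(p,v)+C\|v-\psi(p,v)\|\le C\big(e(p,v)+\operatorname{res}v\big). \tag{3.5}$$

Apply Lemma 3.2 to $w_0=v_*$ to get $\operatorname{res}w\le\varepsilon'D$. If $\varepsilon'/\varepsilon$ is a sufficiently small constant, (3.5) gives $D\le Ce(p,w)$, and (3.4) follows.

For the last assertion, note that $\|a-v_*\|\le b+\theta\|a-v_*\|+CD$. Thus $\|a-v_*\|\le C_1(b+D)$. Start instead from the projection $w_0$ of $v_*$ onto $B(a,C_1b)$. Then $\|w_0-v_*\|\le C_1D$, so $\operatorname{res}w_0\le C\min\{b,D\}$, and the same argument applies. $\square$

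**4. Existence of Lipschitz branches.** The proof below alternates centering and slicing, and gains one dimension in each round. Induction on dimension with centroids also appears in Shvartsman's construction of selectors [16]. The additional difficulty here is to keep the contraction factor below $1$.

**THEOREM 4.1.** *Let $N\ge2$, $0<\theta<1$, and let $T$ be an $(L,\theta)$-family on $\mathbb R^n\times\mathbb R^N$. There is an $N^{CN}L$-Lipschitz mapping $w$ with $w(p)\in T(p,w(p))$ for all $p$.*

**PROOF.** Put

$$\kappa=\frac1{64\sqrt N},\qquad\varepsilon=c_1\kappa,\qquad s=\frac{c_2}{\sqrt N},\qquad t=c_3\varepsilon s,$$

where $c_1,c_2,c_3>0$ are sufficiently small constants depending only on $\theta$, chosen in this order. For $k=1,\dots,N$, we construct Lipschitz functions $w$ and $\rho\ge0$ of $p$ with

$$\operatorname{res}w\le\varepsilon\rho,\qquad d_{k-1}\big(T(p,w)\cap B(w,\rho)\big)\ge\kappa\rho. \tag{4.1}$$

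For $k=1$, use Lemma 3.3 and $\rho=\operatorname{diam}T(p,w)$. The intersection in (4.1) then contains a segment of length $\rho/2$, and both functions are $N^CL$-Lipschitz.

Suppose that (4.1) holds with Lipschitz bound $L_k\ge L$. Call a function of $p$ *tame* if it is $N^CL_k$-Lipschitz, with $C$ independent of $k$.

*Step 1: centering.* Put $\tau=t\kappa/(4\sqrt N(N+1))$. Let $\hat v$ be the projection of $v$ onto $B(w,\rho/4)$, let
$$K(p,v)=T(p,\hat v)\cap B(w,\rho),$$
and let $c(p,v)$ be the centroid of $K(p,v)+\tau\rho B$. When $\rho=0$, this means $c=w$. By Lemma 2.2, $c$ is tame in $p$ and $N^C$-Lipschitz in $v$. Hence, for some $\lambda=N^{-C}\le\varepsilon$, the family $(1-\lambda)T+\lambda c$ has contraction factor at most $(1+\theta)/2$.

The residual of $w$ for this family is at most $3\varepsilon\rho$. Lemma 3.2 gives a tame mapping $a$ with

$$a\in(1-\lambda)T(p,a)+\lambda c(p,a)+\lambda\tau\rho B,\qquad\|a-w\|\le C\varepsilon\rho\le\kappa\rho/8.$$

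The set $K=K(p,a)$ lies in $T(p,a)$, and $d_{k-1}(K)\ge\kappa\rho/2$ by Lemma 2.2(a). By Lemma 2.2(b),
$$a+\frac{\lambda}{N+1}(K-K)\subset T(p,a)+2\lambda\tau\rho B.$$
Put $r=\lambda\kappa\rho/(2\sqrt N(N+1))$. Lemma 2.2(c) gives, for each $p$, a $k$-dimensional subspace $V=V(p)$ with

$$a+rB_V\subset T(p,a)+trB. \tag{4.2}$$

If $k=N$, comparison of support functions gives $a\in T(p,a)$, and the construction is finished. Assume $k<N$.

*Step 2: a Lipschitz field of projectors.* Let

$$Z=\{p:\ r>0,\ \ d_k(T(p,a)\cap B(a,2r))\le sr\}.$$

Let $p\in Z$. By (4.2), the disc $a+rB_V$ lies within $2sr$ of an affine subspace attaining this value of $d_k$. Since the dimensions agree, the projector onto its direction differs from $P_V$ by at most $2s$. Consequently,

$$\|(I-P_V)(z-a)\|\le7sr\quad\text{for }z\in T(p,a)\cap B(a,2r). \tag{4.3}$$

Let $L'$ be a tame bound for $a$, $r$, and $T(p,a)$, and mark values at $p'\in Z$ by primes. If $L'\|p-p'\|\le r/10$, then (4.2) at $p$ and (4.3) at $p'$ give
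$$r\|(I-P_{V'})P_V\|\le7sr'+tr+2L'\|p-p'\|.$$
Therefore

$$\|rP_V-r'P_{V'}\|\le CL'\|p-p'\|+Cs(r+r').$$

This inequality is immediate for the remaining pairs.

Apply Lemma 2.1 in the space of symmetric matrices with the Hilbert–Schmidt norm. We get a tame field $Y$ on $Z$ with $\|Y-rP_V\|_{HS}\le C\sqrt N\,sr$. Put $P=\phi(Y/r)$, where $\phi$ is the $3$-Lipschitz function equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. A Lipschitz function acts on symmetric matrices with the same constant in this norm. Thus, for small $c_2$, $P$ is an orthogonal projector of rank $k$, the field $rP$ is tame, and $\|P-P_V\|\le Cc_2$.

*Step 3: slicing.* For $p\in Z$, let $\bar v$ be the projection of $v$ onto $B(a,sr)$, and define

$$S(p,v)=T(p,\bar v)\cap(a+\ker P).$$

By (4.2) and (4.3), there is $\sigma=Cc_2\ge s$ such that

$$a+rB_{\operatorname{im}P}\subset T(p,\bar v)+\sigma rB,\qquad T(p,\bar v)\cap B(a,r)\subset a+\operatorname{im}P+\sigma rB.$$

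Choose $c_2$ so that $\sigma\le1/100$ and $(1+8\sigma)\theta\le(1+\theta)/2$. By Lemma 2.3(a), $S(p,v)$ meets the interior of $B(a,r)$. The second inclusion and convexity then give $S(p,v)\subset B(a,\sigma r)$.

We check the Lipschitz bounds for $S$. Let $z_0\in S(p,v)$. There is $z\in T(p,\bar v')$ with $\|z-z_0\|\le\min\{\theta\|v-v'\|,2sr\}$. Lemma 2.3(a), applied to $z$, gives
$$\operatorname{dist}(z_0,S(p,v'))\le(1+8\sigma)\theta\|v-v'\|.$$

Next fix $v$, and enlarge $L'$ to a tame bound also for $rP$ and $T(p,\bar v)$. Suppose that $L'\|p-p'\|\le\sigma r'/10$. Choose $z$ within $L'\|p-p'\|$ of $z_0$ in the value of $T(\cdot,\bar v)$ at $p'$. Then $\|z-a'\|\le3\sigma r'$ and
$$\|P'(z-a')\|\le2L'\|p-p'\|+\sigma r\|P-P'\|\le CL'\|p-p'\|.$$
Lemma 2.3(a) gives $\operatorname{dist}(z_0,S(p',v))\le CL'\|p-p'\|$. For the remaining pairs, this bound follows from $S\subset B(a,\sigma r)$.

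Hence $S$ is a $(CL',(1+\theta)/2)$-family on $Z$. By (4.2) and Lemma 2.3(a), the residual of $a$ for $S$ is at most $2tr$. Lemma 3.3 gives a tame mapping $w^+$ on $Z$ with

$$\|w^+-a\|\le Ctr\le sr,\qquad\operatorname{dist}(w^+,S(p,w^+))\le\frac\varepsilon4\operatorname{diam}S(p,w^+). \tag{4.4}$$

Extend $w^+$ to $\mathbb R^n$ and project it onto $B(a,Ctr)$; take $w^+=a$ if $Z$ is empty. The first part of (4.4) now holds everywhere.

*Step 4: the next dimension.* Put

$$\rho^+=d_k\big(T(p,w^+)\cap B(a,2r)\big),$$

which is tame by Lemma 2.2(a). We verify (4.1) for $w^+,\rho^+$, and $k+1$. This is clear where $r=0$, so let $r>0$.

If $p\in Z$, then $S(p,w^+)\subset T(p,w^+)$. Lemma 2.3(c), applied to a diameter of $S(p,w^+)$, gives $\rho^+\ge\frac14\operatorname{diam}S(p,w^+)$. If $p\notin Z$, then $\rho^+\ge sr-Ctr\ge sr/2$, while $\operatorname{res}w^+\le Ctr$. In both cases, $\operatorname{res}w^+\le\varepsilon\rho^+$ for small $c_3$.

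Let $x$ be the nearest point of $T(p,w^+)$ to $w^+$. By (4.2) and (4.4), Lemma 2.3 applies to this set, the point $x$, and the subspace $V$, with $\sigma=1/100$. Parts (b) and (c) give

$$d_k\Big(T(p,w^+)\cap B\big(x,\rho^+/(8\sqrt N)\big)\Big)\ge\kappa\rho^+.$$

This ball lies in $B(w^+,\rho^+)$, so (4.1) holds for $k+1$. Each of the $N$ rounds multiplies the Lipschitz bound by at most $N^C$. This completes the proof. $\square$

**THEOREM 4.2.** *For $0<\theta<1$ and $n\ge2$, we have $\Lambda(n,\theta)\le e^{Cn\log n}$.*

**PROOF.** Give $\mathbb R^{2n}$ the Euclidean norm $(\nu^2\|y\|^2/\theta+\|z\|^2)^{1/2}$. Then

$$T(q,(y,z))=G\big(R(q+g(z))\big)\times Q(y)$$

is a $(\nu\eta/(\alpha\sqrt\theta),\sqrt\theta)$-family. Let $(y(q),z(q))$ be given by Theorem 4.1. By (2.5), $u(q)=R(q+g(z(q)))$ is a branch, and
$$\alpha\operatorname{Lip}(u)\le1+\xi\operatorname{Lip}(z)\le1+(2n)^{Cn}.\qquad\square$$

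**5. Lower bounds.** For a Lipschitz mapping $z$ of a planar square into $\mathbb R^d$, let $Jz=\|\partial_1z\wedge\partial_2z\|$ be its area element. Note that $Jz\le\operatorname{Lip}(z)^2$ almost everywhere.

We first construct a convex-valued mapping with $H$-Lipschitz constant $8$ whose selections multiply area by a large factor. The construction uses the kinematics of a chain of trailers [9]. The square sum over scales in it is reminiscent of Jones's traveling salesman theorem [7].

**LEMMA 5.1.** *Let $M\ge4$ be an integer and $d=2M^3+6$. There is $\Gamma:\mathbb R^2\to\mathcal K(\mathbb R^d)$, with bounded range and $H$-Lipschitz constant $8$, that has the following property. If $D$ is a square and $w:D\to\mathbb R^2$, $z:D\to\mathbb R^d$ are Lipschitz with $z\in\Gamma(w)$ pointwise, then*

$$\frac{\sqrt M}2\Big|\int_D\det\nabla w\Big|\le\int_DJz+C_M\operatorname{length}(w|_{\partial D}). \tag{5.1}$$

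**PROOF.** Let $\chi_1,\dots,\chi_M$ be the partition of unity on the unit circle $S^1$ that is piecewise linear in the angle, with $M$ equally spaced nodes. Let $\omega_k$ be a unit vector perpendicular to the $k$th node. Then

$$|\chi_k'|\le\frac M{2\pi},\qquad|(\omega_k,\varphi)|\le\frac{2\pi}M\ \text{ whenever }\chi_k(\varphi)\neq0. \tag{5.2}$$

Put $r_j=(2M^2)^j$ for $1\le j\le M^2$. Given $w\in\mathbb R^2$ and $\varphi=(\varphi_j)\in(S^1)^{M^2}$, define $p_0=w$, $p_j=p_{j-1}-Mr_j\varphi_j$, and

$$z_{jk}=r_j\chi_k(\varphi_j)e^{i(\omega_k,p_{j-1})/r_j},\qquad E=\sum_{j,k}\chi_k(\varphi_j)\Big(1-\cos\frac{(\omega_k,w-p_{j-1})}{r_j}\Big).$$

Since $\|w-p_{j-1}\|\le r_j/M$, we have $0\le E\le1/2$. Let $\Gamma(w)$ be the convex hull, over all $\varphi$, of the points

$$\zeta(w,\varphi)=\big((z_{jk}),\ Ee^{iw_1},\ e^{iw_1},\ e^{iw_2}\big)\in\mathbb C^{M^3+3}=\mathbb R^d.$$

To estimate the $H$-Lipschitz constant, move $w$ along a segment at unit speed. Starting from any $\varphi$, solve successively

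$$\dot\varphi_j=\frac{n_j}{Mr_j},\qquad n_j=\dot p_{j-1}-(\dot p_{j-1},\varphi_j)\varphi_j.$$

Then $\dot p_j=(\dot p_{j-1},\varphi_j)\varphi_j$, so $\|\dot p_{j-1}\|^2=\|\dot p_j\|^2+\|n_j\|^2$. Hence

$$\|\dot p_j\|\le1,\qquad\sum_j\|n_j\|^2\le1. \tag{5.3}$$

At almost every time, at most two indices $k$ contribute for each $j$. By (5.2),

$$\sum_k|\dot z_{jk}|\le\frac{2\pi}M+\Big(1+\frac1\pi\Big)\|n_j\|.$$

By (5.3), the vector $(z_{jk})$ has speed at most $2\pi+1+1/\pi$. Also $|\dot E|\le\sum_j3/r_j\le1/2$. Therefore
$$\|\dot\zeta\|^2\le(2\pi+1+1/\pi)^2+2<64.$$
Passing to convex hulls shows that $\Gamma$ has $H$-Lipschitz constant $8$.

For $l=1,2$, let $X_l(w)\in\mathbb R^d$ have entries $-i(\omega_k)_le^{i(\omega_k,w)/r_j}$ in the positions $(j,k)$. Its last three entries are $(-ie^{iw_1},0,0)$ if $l=1$, and zero if $l=2$. Then $\|X_1\|^2+\|X_2\|^2=M^3+1$, and the definition of $E$ gives

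$$(z,\partial_1X_1+\partial_2X_2)=M^2\quad\text{for all }z\in\Gamma(w). \tag{5.4}$$

For $w,z$ as in the statement, consider the form $\Omega=(z,X_1(w))\,dw_2-(z,X_2(w))\,dw_1$ on $D$. By (5.4),

$$d\Omega=M^2\,dw_1\wedge dw_2+(dz,X_1)\wedge dw_2-(dz,X_2)\wedge dw_1.$$

The last two complex coordinates of $z$ are $e^{iw_1}$ and $e^{iw_2}$. Thus each $dw_l$ is the inner product of $dz$ with a unit vector. The last two terms of $d\Omega$ are therefore bounded together by $(\|X_1\|+\|X_2\|)Jz\le2M^{3/2}Jz$. Stokes' theorem for Lipschitz mappings and the boundedness of $\Gamma$ give (5.1). $\square$

To apply the lemma repeatedly, we must project onto the plane in which the previous selection has large area. That plane depends on the selection. We use a third parameter to run through all planes so quickly that a Lipschitz selection cannot adjust to them.

**LEMMA 5.2.** *Let $M,d$ be as in Lemma 5.1, let $\lambda,\varepsilon,L>0$, and put $A=\lambda^2\sqrt M/128$. There are mappings $\Gamma_i:\mathbb R\times\mathbb R^d\to\mathcal K(\mathbb R^d)$, $i\ge1$, with values in $B$, such that*

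$$H(\Gamma_i(t,y),\Gamma_i(t',y'))\le\varepsilon|t-t'|+\lambda\|y-y'\|$$

*and the following holds for every $m\ge0$. Put $y_0(s,t)=(s,0)\in\mathbb R^d$ for $(s,t)\in[0,1]^2\times[0,1]$. If $y_1,\dots,y_m$ are $L$-Lipschitz on this cube and*

$$y_i(s,t)\in\Gamma_i(t,y_{i-1}(s,t)),\qquad1\le i\le m, \tag{5.5}$$

*then, for some $t$, $Jy_m(\cdot,t)>A^m/2$ on a set of positive measure.*

**PROOF.** The case $m=0$ is clear. Suppose that $\Gamma_1,\dots,\Gamma_m$ have been constructed. Let $P_1,P_2,\dots$ be dense among the $2\times d$ matrices with orthonormal rows.

For an integer $l\ge1$, divide $\mathbb R$ into intervals of length $l^{-2}$ and label them cyclically by $P_1,\dots,P_l$. Write $P(t)$ for the label at $t$. Let $\chi$ be the piecewise linear function equal to $0$ at the endpoints of these intervals and to $1$ at their midpoints. Define

$$\Gamma^{(l)}(t,y)=\frac\lambda8\,\chi(t)\,l^{-3}\,\Gamma\big(l^3P(t)y\big).$$

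This mapping has $H$-Lipschitz constant $\lambda$ in $y$ and $O(1/l)$ in $t$, and its values lie in $O(l^{-3})B$. We claim that $\Gamma_{m+1}=\Gamma^{(l)}$ works for some large $l$.

Otherwise, for every large $l$ there are $L$-Lipschitz mappings $y_1^l,\dots,y_{m+1}^l$ satisfying (5.5) for the extended chain, with

$$Jy_{m+1}^l(\cdot,t)\le A^{m+1}/2\quad\text{almost everywhere, for every }t. \tag{5.6}$$

Along a subsequence, the first $m$ mappings converge uniformly to an $L$-Lipschitz solution $y_1,\dots,y_m$ of (5.5). Let $t_*$ be given by the induction hypothesis. Choose an interior Lebesgue point of $\nabla y_m(\cdot,t_*)$ at which $Jy_m>A^m/2$, and approximate an oriented orthonormal basis of the tangent plane there. We obtain a square $D$ and an index $j$ with

$$\int_D\det\nabla\big(P_jy_m(\cdot,t_*)\big)>\frac{A^m}2|D|. \tag{5.7}$$

Choose midpoints $t_l\in[0,1]$ with label $P_j$ such that $t_l\to t_*$. The mappings $w^l=P_jy_m^l(\cdot,t_l)$ are uniformly Lipschitz and converge uniformly to $P_jy_m(\cdot,t_*)$. Since $\int_D\det\nabla w=\int_{\partial D}w_1\,dw_2$, their Jacobian integrals converge to the left side of (5.7). This is the usual weak continuity of the Jacobian [1].

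Now apply (5.1) to $l^3w^l$ and $8\lambda^{-1}l^3y_{m+1}^l(\cdot,t_l)$. We get

$$\int_DJy_{m+1}^l(\cdot,t_l)\ge A\int_D\det\nabla w^l-O(l^{-3}).$$

For large $l$, the right side exceeds $A^{m+1}|D|/2$, contrary to (5.6). $\square$

We can now prove the main lower bound.

**THEOREM 5.3.** *Let $0<\theta<1$. There is an integer $d\le C_0\theta^{-12}$, with $C_0$ absolute, such that the following holds whenever $m\ge1$ and $n\ge3+md$. There is $G:\mathbb R^n\to\mathcal K(\mathbb R^n)$, with bounded range and $H$-Lipschitz constant $\theta$, for which the problem*

$$z\in G(u),\qquad u\ge0,\qquad u-z+q\ge0,\qquad(u,u-z+q)=0 \tag{5.8}$$

*has no $2^{m-1}$-Lipschitz branch on the three-dimensional cube $[-1,0]^3\times\{0\}$.*

**PROOF.** Apply Lemma 5.2 with

$$M=\lceil2^{22}\theta^{-4}\rceil,\qquad\lambda=\theta/2,\qquad\varepsilon=\theta/(2\sqrt m),\qquad L=2^{m-1}.$$

Then $A\ge4$. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. Write points of $\mathbb R^n$ as
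$$u=(s,t,\mathbf 1+y_1,\dots,\mathbf 1+y_m,u'),$$
where $s\in\mathbb R^2$, $t\in\mathbb R$, and $u'$ contains the remaining coordinates. Put $y_0=(s,0)$ and

$$G(u)=\{0\}^3\times\prod_{i=1}^m\big(\mathbf 1+\Gamma_i(t,y_{i-1})\big)\times\{0\}.$$

Different factors depend on different blocks $y_{i-1}$. Hence $G$ has $H$-Lipschitz constant at most $\lambda+\varepsilon\sqrt m=\theta$.

Let $q=-(s,t,0)$ with $(s,t)\in[0,1]^3$. Every $z\in G(u)$ satisfies $z-q\ge0$, so (5.8) reduces to $u=z-q$. Thus an $L$-Lipschitz branch gives $L$-Lipschitz mappings $y_1,\dots,y_m$ satisfying (5.5). Lemma 5.2 yields $L^2>4^m/2$, a contradiction. $\square$

Problem (5.8) is (2.2) with $f,F,Q$ equal to the identity and $g=-I$. Its data are $\theta$-admissible with $\alpha=1$, and it belongs already to the smaller class of Chang and Huang [3]. Any rule for making the choices in [6, Algorithm 3.1], run to convergence for each $q$, produces a branch and is therefore subject to Theorem 5.3.

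From Theorems 4.2 and 5.3, we obtain the following result.

**THEOREM 5.4.** *For every $0<\theta<1$, there are $c,C>0$ such that, for all sufficiently large $n$,*

$$e^{cn}\le\Lambda(n,\theta)\le e^{Cn\log n}. \tag{5.9}$$

The same construction applies directly to compositions.

**THEOREM 5.5.** *There is an absolute constant $c>0$ with the following property. For all $m,n\ge1$, there are $Q_1,\dots,Q_m:\mathbb R^n\to\mathcal K(\mathbb R^n)$, each with $H$-Lipschitz constant $1$, such that every selection of $Q_m\circ\cdots\circ Q_1$ has Lipschitz constant at least $(cn/m)^{m/12}$.*

**PROOF.** If $n/m$ is below a fixed constant, take $c$ small and use identity mappings. Otherwise, choose the largest $M\ge4$ with $3+m(2M^3+6)\le n$. Apply Lemma 5.2 with $\lambda=\varepsilon=1$ and $L^2=A^m/2$. Writing $2^{i-1}v=(s,t,y_1,\dots,y_m,v')$ and $y_0=(s,0)$, put

$$Q_i(v)=2^{-i}\big(\{(s,t,y_1,\dots,y_{i-1})\}\times\Gamma_i(t,y_{i-1})\times\{0\}\big).$$

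Its $H$-Lipschitz constant is at most $\sqrt3/2$. A selection of the composition, multiplied by $2^m$ and restricted to $[0,1]^3\times\{0\}$, solves (5.5). Its Lipschitz constant before multiplication therefore exceeds $2^{-m}L$. Since $A$ has order $(n/m)^{1/6}$, the claim follows. $\square$

**REMARK 5.6.** The Steiner point is a $\sqrt n$-Lipschitz selector on $\mathcal K(\mathbb R^n)$ [13]. Applying it to both $G$ and $Q$ in (2.5) gives $\Lambda(n,\theta)\le1/(1-n\theta)$ for $\theta<1/n$. On the other hand, Theorem 5.3 shows that $\Lambda(n,n^{-1/13})$ grows faster than every power of $n$. We have not determined the exponent at which this transition occurs, or whether the logarithm in (5.9) is needed.
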